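# A smoothing theorem for swap tests and a reduction from the weak hidden cut problem to learning parity with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hidden cut problem when the cut is only weakly entangled. The input consists of copies of an arbitrary pure state on $n$ parties, promised to have linear entanglement entropy at most $\eta$ across one unknown cut and at least $\epsilon$ across all the others. We show that a polynomial-time algorithm for average-case learning parity with noise (LPN) at noise rate $\tau$ finds the cut in every such state, provided that $\epsilon/\eta\ge \operatorname{polylog}(n)/\tau$. Thus worst-case hardness of this problem would imply average-case hardness of LPN, at constant or inverse-polynomial noise according to the gap. For algorithms that see the state only through swap tests we prove a converse, matching up to polylogarithmic factors.

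The reduction rests on an unconditional theorem. If every cut of a pure state has entanglement at least $\epsilon$, then the XOR of $O(\epsilon^{-1}\log^7 n\log\delta^{-1})$ rounds of parallel swap tests is $\delta$-close to a uniform even-weight string. A union bound over cuts needs order $n/\epsilon$ rounds. As a consequence, local random unitaries turn the same number of copies of any such state into an approximate state 2-design.

## 1 Introduction

In the hidden cut problem of Bouland, Giurgică-Tiron and Wright [BGW24], one receives copies of a pure state that is product across an unknown bipartition, and must find the bipartition. Their solution is a version of Simon's algorithm: swap tests on all the parties produce a random linear equation satisfied by the cut. Later work simplified the circuit [HEC25] and settled the sample and query complexity of the underlying abelian state hidden subgroup problem [LCEB26].

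These algorithms break down once the cut carries a little entanglement, because some of the equations become false. The authors of [BGW24] observed that, for pseudorandom factor states, the equations then resemble an LPN instance, and they asked how hard the problem becomes. For general states, heuristics have been proposed [SKZDS26].

A general state poses an extra difficulty. Its equations are far from uniformly random, and their distribution is chosen by the adversary who chooses the state. Solving them looks like worst-case decoding, for which an algorithm for random instances should be of no help. We show that such an algorithm is enough.

For a set $S$ of parties, write $p_\psi(S)=\operatorname{Tr}\psi_S^2$ for the purity and $e_\psi(S)=1-p_\psi(S)$ for the linear entanglement entropy. A *cut* is a nonempty proper subset of the parties, identified with its complement.

**Definition 1 (Weak hidden cut problem).** Let $0\le\eta<\epsilon$. We are given copies of a pure state $\psi$ on $n$ finite-dimensional parties. It is promised that one cut $C$ has $e_\psi(C)\le\eta$, and that every other cut $S$ has $e_\psi(S)\ge\epsilon$. The task is to find $C$. We call $\epsilon/\eta$ the *gap*.

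When $\eta=O(\epsilon\log n/n)$, a batch of $O(n/\epsilon)$ equations is error-free with inverse-polynomial probability, and linear algebra finds the cut. We know of no polynomial-time algorithm for smaller gaps.

In LPN with dimension $d$ and noise rate $\tau$, one must recover a uniform secret $s\in\mathbb F_2^d$ from independent samples $(a,\,a\cdot s+e)$. Here $a$ is uniform and $e$ is an independent Bernoulli($\tau$) bit.

**Theorem 1 (Worst-case cuts reduce to average-case LPN).** *There is an absolute constant $c$ with the following property. Let $n\ge3$. Suppose a quantum algorithm solves LPN in dimension $n-2$ at noise rate $\tau<1/2$, with $M$ samples, time $T$ and success probability $q$. If*
$$\frac{\epsilon}{\eta}\ \ge\ \frac{c}{\tau}\,\log^7 n\,\log\frac{8M}{q},$$
*then the weak hidden cut problem can be solved, for every state satisfying the promise, with probability at least $2/3$ and in $\operatorname{poly}(n,T,1/q,1/\epsilon)$ steps. The state is accessed only through single-party swap tests on pairs of copies, each counted as one step.*

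**Corollary 1 (A worst-case assumption for LPN).** *Fix a constant $\epsilon\in(0,1)$ and a noise rate $\tau=\tau(n)<1/2$. Suppose that no polynomial-time quantum algorithm solves the weak hidden cut problem with $\eta=\tau/\log^9n$, on parties of $\operatorname{poly}(n)$ qubits. Then no polynomial-time quantum algorithm solves LPN in dimension $n-2$ at noise rate $\tau$ with inverse-polynomial success probability.*

Constant noise corresponds to a polylogarithmic gap. Noise $n^{-1/2}$, the regime of Alekhnovich's public-key encryption [Ale03], corresponds to a gap of $\tilde O(\sqrt n)$. The hypothesis can also be replaced by the hardness of a problem with purely classical input (Section 6.2).

Theorem 1 has the same form as Regev's reduction from worst-case lattice problems to learning with errors [Reg05]. Previous reductions to LPN start from coding problems:

- Brakerski, Lyubashevsky, Vaikuntanathan and Wichs [BLVW19] reach noise $1/2-1/\operatorname{poly}(n)$, from a decoding problem that is solvable in quasi-polynomial time.
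- Yu and Zhang [YZ21] reach constant noise, using subexponential code length and subexponential hardness.
- Aggarwal, Gupta, Nguyen, Tan and Vasudevan [AGNTV26] reach inverse-polynomial noise, assuming that a decoding task and a distinguishing task are both hard for the same code. See also [GV26].

Our reduction is statistical, works with polynomially many samples, and starts from a single worst-case problem. Its assumption is different from theirs, and we do not derive it from any established one. We do show that, for algorithms that use only swap tests, it is equivalent to LPN up to polylogarithmic factors in the gap (Proposition 1).

### 1.1 A smoothing theorem for swap tests

Take two copies of $\psi$ and run a swap test on each party. We call the outcome $y\in\mathbb F_2^n$ a *swap sample*. It always has even weight. As in [BLVW19], our reduction adds several samples together to make the equation uniform. Each addition also increases the noise, so everything depends on how few summands suffice.

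Call $\psi$ *$\epsilon$-connected* if $e_\psi(S)\ge\epsilon$ for every cut $S$. Our main technical result applies to all such states.

**Theorem 2 (Smoothing).** *There is an absolute constant $c$ with the following property. Let $\psi$ be an $\epsilon$-connected pure state on $n\ge2$ parties of arbitrary finite dimensions, and let $0<\delta\le1/2$. If*
$$r\ \ge\ c\,\epsilon^{-1}\log^7n\,\log(1/\delta),$$
*then the sum of $r$ independent swap samples is within total variation distance $\delta$ of the uniform distribution on even-weight strings.*

The hypothesis says that all nontrivial Fourier coefficients of a swap sample are at most $1-\epsilon$. Summing over these coefficients gives only $r=O(n/\epsilon)$ for constant $\delta$. For general distributions little more is possible: a small-bias distribution on $O(n)$ points needs $\Omega(n/\log n)$ summands. The limits of smoothing for general codes are studied in [DR22, PB24]. Theorem 2 says that distributions arising from pure states mix exponentially faster.

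Some dependence on $n$ is necessary. If neighbors along a path share two-qubit states of entanglement $\epsilon\le 1/2$, a swap sample encodes $n-1$ independent biased bits, and $r=\Omega(\epsilon^{-1}\log n)$ is required.

For states made of pairs along the edges of a graph, a logarithmic bound follows from Karger's theorem that a graph has few light cuts [Kar99]. General states have no such property. Every cut of the GHZ state is a minimum cut, so its Fourier sum stays large until $r=\Omega(n)$.

**Corollary 2 (Local unitaries give a 2-design).** *Under the hypotheses of Theorem 2, let each party apply an independent Haar-random unitary to its share of $\psi^{\otimes r}$. The second moment of the resulting state is within trace distance $O(\delta)$ of that of a Haar-random state.*

Lee, Kwon and Cho [LKC26] obtained designs of every order in this way from bipartite states, quantum Markov chains and GHZ states, and asked about other multipartite states. Corollary 2 covers every $\epsilon$-connected state, for the second moment.

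### 1.2 Stagnant entropy forces parties to pair up

Suppose that a sum of swap samples is uniform on a set $E$, and that adding more samples barely increases its entropy. The Fourier spectrum of $E$ is a probability distribution on sets of parties, which we call *masks*. We first show that exchanging the masked parties between two copies of the state nearly preserves the two copies.

Next we repeat such exchanges in a population of copies, as in the recombination dynamics of population genetics [RRS98]. Unless the masks keep many pairs of parties together, each copy ends up scattered across the population, while the population looks unchanged. We rule this out in two cases. If local measurements reveal strong correlations, scattering destroys them. If they do not, a nearby state is highly entangled across random cuts, and scattering destroys that entanglement.

So the masks keep many pairs together. We merge these pairs and recurse, as in Borůvka's spanning tree algorithm. After $O(\log n)$ levels only one party remains.

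### 1.3 Outline of the paper

Section 2 collects preliminaries. Section 3 relates entropy growth to exchanges between copies. Section 4 proves the pairing lemma, and Section 5 deduces Theorem 2 and Corollary 2. Section 6 gives the reduction to LPN and its converse. Section 7 lists open questions.

## 2 Preliminaries

Logarithms are to base 2. We identify a subset of $[m]$ with its indicator vector. We write $G_m$ for the group of even-weight strings in $\mathbb F_2^m$, and $U_E$ for a uniform element of a set $E$. Summands of random variables are independent unless stated otherwise. For the operator norm of a reduced state we have $\|\phi_S\|^2\le p_\phi(S)\le\|\phi_S\|$.

### 2.1 Swap samples

Let $\mathsf{SWAP}_S$ exchange the parties in $S$ between two copies of an $m$-party system. Parallel swap tests, which also underlie the product test [HM13], implement the projective measurement
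$$\Pi_y=\bigotimes_{i=1}^m\tfrac12\big(I+(-1)^{y_i}\mathsf{SWAP}_i\big).$$
Let $P_\phi$ be its outcome distribution on $\phi\otimes\phi$. Since $\mathsf{SWAP}_S=\sum_y(-1)^{S\cdot y}\Pi_y$, we have
$$\mathbb E_{y\sim P_\phi}(-1)^{S\cdot y}=p_\phi(S).\tag{1}$$
This identity is the basis of [BGW24, SKZDS26]. It has four immediate consequences:

- $P_\phi$ is supported on $G_m$.
- Local isometries do not change $P_\phi$.
- If each party holds its share of $r$ copies, then $P_{\phi^{\otimes r}}$ is the convolution $P_\phi^{*r}$.
- Merging two parties into one adds their bits.

### 2.2 Standard tools

The relative entropy $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$ does not increase under a channel, even when $\sigma>0$ is unnormalized. For an isometry $V$, the operator Jensen inequality gives $V^\dagger(\log\sigma)V\le\log(V^\dagger\sigma V)$. For probability distributions $\mu,\nu$ and an event $B$,
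$$\mu(B)\log\frac1{\nu(B)}\le D(\mu\|\nu)+1.\tag{2}$$
We also use Sion's minimax theorem, for a continuous function that is convex in a variable ranging over a compact convex set and linear in the other variable.

## 3 Sets that absorb swap samples

For a nonempty set $E\subseteq\mathbb F_2^m$, define
$$\nu_E(X)=\frac{1}{2^m|E|}\Big(\sum_{y\in E}(-1)^{X\cdot y}\Big)^2,\qquad c_E(v)=\frac{|E\cap(E+v)|}{|E|}.$$
Expanding the square gives
$$\sum_X\nu_E(X)(-1)^{X\cdot v}=c_E(v)\ge0.\tag{3}$$
In particular $\nu_E$ is a probability distribution on masks $X\subseteq[m]$.

A *matching* $F$ is a set of disjoint pairs of parties. Let $V_F$ be the span of the indicator vectors of its pairs, and put
$$\rho_E(F)=\mathbb E_{v\in V_F}\,c_E(v)=\mathbb E_{y\in E}\frac{|E\cap(y+V_F)|}{|V_F|}\ \ge\ 2^{-|F|}.$$
A mask *separates* a pair if it contains exactly one member of the pair.

**Fact 3.1.** *For every $F'\subseteq F$, the probability under $\nu_E$ that the separated pairs of $F$ are exactly those in $F'$ is at most $\rho_E(F)$.*

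**Proof.** By Fourier inversion and (3), this probability is an average of $\pm c_E(v)$ over $v\in V_F$. ∎

Suppose each party makes a fixed measurement with finitely many outcomes. Let $\omega$ list the outcomes on two copies, and let $X\circ\omega$ be the list obtained by exchanging the two outcomes of each party in $X$.

The next lemma combines the twirling of a quantum reference frame [GMS09] with the variational formula of Donsker and Varadhan [DV75].

**Lemma 1 (Stationary exchanges).** *Let $\chi$ be a pure state, let $Y\sim P_\chi$, and put $h=H(U_E+Y)-\log|E|$. Let $\mu$ be the law of $\omega$ on $\chi\otimes\chi$. There are distributions $q_\omega$ on masks such that:*

1. *if $\omega\sim\mu$ and $X\sim q_\omega$, then $X\circ\omega\sim\mu$;*
2. *$\mathbb E_{\omega\sim\mu}D(q_\omega\|\nu_E)\le h$.*

**Proof.** After local isometries, we may assume that the measurements are projective. Put $\Xi=\chi\otimes\chi$ and
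$$\Lambda(\sigma)=\sum_X\nu_E(X)\,\mathsf{SWAP}_X\,\sigma\,\mathsf{SWAP}_X.$$
We first show that every $\sigma>0$ satisfies
$$\langle\Xi|\log\Lambda(\sigma)|\Xi\rangle\ \ge\ \langle\Xi|\log\sigma|\Xi\rangle-h.\tag{4}$$

Add a register in the state $|E\rangle=|E|^{-1/2}\sum_{y\in E}|y\rangle$, and let $Z_X|y\rangle=(-1)^{X\cdot y}|y\rangle$. Let $\mathcal T$ be the channel that conjugates by $\mathsf{SWAP}_X\otimes Z_X$ for a uniformly random $X$. It dephases the sum of the swap outcome and the label $y$. Therefore it maps $|\Xi,E\rangle$ to a state of entropy $H(U_E+Y)$.

For $\gamma>0$ put $\sigma'=\mathcal T\big(\sigma\otimes(|E\rangle\langle E|+\gamma I)\big)$. The operator $\log\sigma'$ is invariant under $\mathcal T$. Monotonicity of relative entropy thus gives
$$\langle\Xi,E|\log\sigma'|\Xi,E\rangle\ \ge\ \langle\Xi|\log\sigma|\Xi\rangle-H(U_E+Y).$$
By operator Jensen, the left side is at most $\langle\Xi|\log\big(\langle E|\sigma'|E\rangle\big)|\Xi\rangle$. Since $2^{-m}|\langle E|Z_X|E\rangle|^2=\nu_E(X)/|E|$, the operator $\langle E|\sigma'|E\rangle$ tends to $\Lambda(\sigma)/|E|$ as $\gamma\to0$. This proves (4).

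Now let $g$ be any real function of $\omega$, and let $\sigma$ equal $2^{g(\omega)}$ on the subspace of outcome $\omega$. Then (4) reads
$$\mathbb E_\mu\Big[g(\omega)-\log\sum_X\nu_E(X)\,2^{g(X\circ\omega)}\Big]\le h.$$
By the Gibbs variational principle, this says
$$\sup_g\ \min_{(q_\omega)}\ \mathbb E_\mu\Big[D(q_\omega\|\nu_E)+g(\omega)-\mathbb E_{X\sim q_\omega}g(X\circ\omega)\Big]\le h,$$
where each $q_\omega$ ranges over the distributions supported on the support of $\nu_E$. By the minimax theorem, a single family $(q_\omega)$ works for all $g$. Finiteness of the supremum forces property 1, and $g=0$ gives property 2. ∎

## 4 The pairing lemma

**Lemma 2 (Pairing).** *Let $A=10^6$. Let $\phi$ be a pure state on $m\ge2$ parties with $\|\phi_i\|\le1/30$ for every party $i$. Let $R\ge A\log m$ be an integer, let $Y\sim P_\phi^{*R}$, and let $E\subseteq\mathbb F_2^m$ be nonempty. Put $h=H(U_E+Y)-\log|E|$. Then some matching $F$ with $\lceil m/300\rceil$ pairs satisfies*
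$$\rho_E(F)\ge2^{-A(h+1)\log^2m}.$$

The proof occupies this section. Write $\nu=\nu_E$, and let $2^{-\kappa}$ be the maximum of $\rho_E(F)$ over matchings of this size. We must show that $\kappa\le A(h+1)\log^2m$.

We have $\kappa\le m$. We may assume $\kappa\ge4000\log^2m$, and hence $m\ge4000$. Set
$$L=\left\lceil\frac{800\,m\log^2m}{\kappa}\right\rceil,\qquad\text{so that}\qquad L\le\frac{1600\,m\log^2m}{\kappa}\le m.$$

### 4.1 Exchanges in a population

Consider an even number $t$ of rows, each holding one *token* for each party. Run $L$ rounds. In each round the rows are paired up, each pair receives a mask, and its two rows exchange their tokens at the masked parties. One such exchange is a *step*, so there are $Lt/2$ steps.

Two tokens are *companions* if they have been in the same row at all times so far. This is an equivalence relation, and its classes only split as time goes on. A token is *free* if it has no other companion.

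Suppose that, at the start of a step, one of its two rows holds more than $m/100$ tokens that are not free. That row then contains $\lceil m/300\rceil$ disjoint pairs of companions. Choose such pairs by a fixed rule, obtaining a matching $F$ of parties. Call the step *idle* if its mask separates fewer than $\kappa/(2\log m)$ pairs of $F$. Steps without such a row are never idle.

**Fact 4.1.**

*(a) Given the earlier rounds and the current pairing, the masks that make a given step idle have $\nu$-measure at most $2^{-\kappa/2}$.*

*(b) If more than $1/50$ of all tokens are not free at the end, then at least $Lt/400$ steps are idle.*

**Proof.** (a) There are at most $m^{\kappa/(2\log m)}=2^{\kappa/2}$ possible sets of separated pairs. Each has measure at most $2^{-\kappa}$, by Fact 3.1.

(b) More than $1/50$ of the tokens are non-free at all times. So in every round, more than $t/100$ rows hold more than $m/100$ non-free tokens. At least $Lt/200$ steps involve such a row.

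Consider the potential $\sum_B\log(|B|!)$, summed over companion classes $B$. It starts at no more than $tm\log m$ and stays nonnegative. Splitting $B$ into parts of sizes $b$ and $|B|-b$ lowers it by
$$\log\binom{|B|}{b}\ge\min(b,|B|-b),$$
which is at least the number of separated pairs of $F$ inside $B$. Each non-idle step among those above therefore lowers the potential by at least $\kappa/(2\log m)$. There are at most $2tm\log^2m/\kappa\le Lt/400$ such steps. ∎

Let $j(k)\in[t]^m$ list the final rows of the tokens that began in row $k$. Call a tuple in $[t]^m$ *scattered* if at least $19m/20$ of its entries occur in it only once.

### 4.2 A Gaussian measurement

Let $x=x_1\otimes\dots\otimes x_m$, where the $x_i$ are independent standard complex Gaussian vectors in the spaces of the parties. Then
$$\mathbb E\,|x\rangle\langle x|=I,\qquad \mathbb E\,|x\rangle\langle x|^{\otimes2}=\sum_{S\subseteq[m]}\mathsf{SWAP}_S.\tag{5}$$
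The first identity defines a measurement that acts separately on each party. On $\phi$, its outcome has density $\ell(x)=|\langle x|\phi\rangle|^2$ with respect to the Gaussian measure. Put
$$\theta=\mathbb E\big[\ell(x)\,\mathbf 1\{\ell(x)>2^{m/5}\}\big].$$
We treat the cases $\theta>1/100$ and $\theta\le1/100$ separately.

### 4.3 The case of strong local correlations

Assume $\theta>1/100$. The set of tuples $(x_1,\dots,x_m)$ with $\ell(x)>2^{m/5}$ is open. It therefore contains a finite union $\mathcal A$ of product boxes with $\mathbb E[\ell\,\mathbf 1_{\mathcal A}]>1/100$.

Let each party record only which sides of these boxes contain $x_i$. This gives local measurements with finitely many outcomes, and the outcomes determine whether $x\in\mathcal A$. Call the joint outcome *heavy* when it does.

**Fact 4.2.** *Fix a scattered tuple $j$. Measure $t$ copies of $\phi$, and take the outcome of party $i$ from copy $j_i$. The result is heavy with probability at most $2^{-m/10}$.*

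**Proof.** The selected systems are in the state $\sigma=\bigotimes_B\phi_B$, where $B$ ranges over the level sets of $j$. Let $I$ be the set of parties that form singleton level sets. Then $\|\sigma_S\|\le30^{-|S\cap I|}$ for every $S$. By (5), the probability of a heavy outcome is at most
$$2^{-m/5}\,\mathbb E\big[\ell(x)\langle x|\sigma|x\rangle\big]=2^{-m/5}\sum_S\operatorname{Tr}(\phi_S\sigma_S)\le2^{-m/5}\,2^{m/20}\,(31/30)^m\le2^{-m/10}.\qquad∎$$

Take $t=2m^4$. Fill each row independently with the outcomes of measuring $R$ copies of $\phi$, so that a token consists of one party's $R$ outcomes. Call a row *rich* if at least $R/200$ of its $R$ joint outcomes are heavy. By Hoeffding's inequality, a row is rich with probability at least $0.99$.

Now assemble a row along a fixed scattered tuple $j$, taking token $i$ from row $j_i$. By Fact 4.2, it is rich with probability at most
$$2^R\,2^{-Rm/2000}\le2^{-Rm/4000}.$$
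There are at most $2^{5m\log m}$ tuples, and $R\ge A\log m$. So with probability at least $0.99$, no scattered tuple assembles a rich row.

Run the process of Section 4.1 with independent uniform pairings. Draw the masks from the distributions $q_\omega$ of Lemma 1, applied to $\chi=\phi^{\otimes R}$. After every round, the rows are again independent with their original law.

The initial row $k$ is exactly the row assembled along $j(k)$ from the final population. Hence $j(k)$ is scattered with probability at most $0.02$. In expectation, at least $0.049m$ of its tokens therefore share their final row with another of its tokens.

Two separated tokens can meet again only if their rows are paired, which has probability $1/(t-1)$ in each round. The probability that any two tokens of row $k$ ever meet again is thus at most $m^2L/(t-1)\le1/m$. It follows that the expected final fraction of non-free tokens is at least $0.04$.

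This fraction therefore exceeds $1/50$ with probability at least $0.02$. By Fact 4.1(b), the expected fraction of idle steps is at least $10^{-4}$.

On the other hand, the contents $\omega$ of the two rows in any step have law $\mu$. Fact 4.1(a), inequality (2) and Lemma 1 show that each step is idle with probability at most $2(h+1)/\kappa$. We conclude that $\kappa\le2\cdot10^4(h+1)$.

### 4.4 The case of weak local correlations

Assume $\theta\le1/100$.

**Fact 4.3.** *There is a pure state $\phi'$ with $|\langle\phi|\phi'\rangle|^2\ge0.99$ and $2^{-m}\sum_Sp_{\phi'}(S)\le2^{1-m/5}$.*

**Proof.** For a function $g$ of $x$, define
$$v_g=\mathbb E\big[g(x)|x\rangle\big],\qquad(\mathcal Pg)(x)=\langle x|v_g\rangle.$$
Cauchy–Schwarz gives $\|v_g\|\le\|g\|_2$.

First suppose that there is only one party. A standard complex Gaussian $z$ has $\mathbb E|z|^4=2$ and $\mathbb E|z|^{4/3}=\Gamma(5/3)$. Hölder's inequality gives $\|v_g\|\le\|z\|_{4/3}\|g\|_4$, so
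$$\|\mathcal Pg\|_4^4=2\|v_g\|^4\le2\,\Gamma(5/3)^3\|g\|_4^4\le\tfrac32\|g\|_4^4.$$
For $m$ parties, $\mathcal P$ is the tensor product of the one-party operators. Applying the bound in one coordinate at a time gives $\|\mathcal Pg\|_4^4\le(3/2)^m\|g\|_4^4$.

Let $f(x)=\langle x|\phi\rangle$ and $g=f\cdot\mathbf 1\{\ell\le2^{m/5}\}$. Since $v_f=\phi$, we have $\|v_g-\phi\|\le\sqrt\theta\le0.1$. Also $\|g\|_4^4\le2^{m/5}$. Put $\phi'=v_g/\|v_g\|$, which has the required overlap with $\phi$. By (5),
$$2^{-m}\sum_Sp_{\phi'}(S)=2^{-m}\,\frac{\|\mathcal Pg\|_4^4}{\|v_g\|^4}\le2\,(3/4)^m\,2^{m/5}\le2^{1-m/5}.\qquad∎$$

**Fact 4.4.** *With $h'=10h+1$, we have $\mathbb E_{X\sim\nu}\,p_{\phi'}(X)\ge2^{-h'}$.*

**Proof.** Let $Q$ be the law of $U_E+Y_1$, where $Y_1\sim P_\phi$ is a single sample. Then $Q(z)\le1/|E|$ for all $z$, and $H(Q)\le\log|E|+h$. By Markov's inequality, the set
$$B=\{z:\ Q(z)\ge2^{-10h}/|E|\}$$
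has $Q(B)\ge0.9$. It also has $|B|\le2^{10h}|E|$.

Two copies of $\phi$ and two copies of $\phi'$ are within trace distance $0.15$. So for $Y'\sim P_{\phi'}$, the variable $U_E+Y'$ lies in $B$ with probability at least $3/4$. Its collision probability is therefore at least $2^{-h'}/|E|$.

Let $Y''$ be an independent copy of $Y'$. By (1) and (3), that collision probability equals
$$\frac{\mathbb E\,c_E(Y'+Y'')}{|E|}=\frac{\mathbb E_{X\sim\nu}\,p_{\phi'}(X)^2}{|E|}.$$
The claim follows because $p_{\phi'}^2\le p_{\phi'}$. ∎

Now fill the $t$ rows with the quantum state $\Phi=\phi'^{\otimes t}$. Use independent uniform pairings, and draw all masks independently from $\nu$. Let $\Gamma$ be the resulting unitary permutation of the tokens. We keep $m$ and $L$ fixed and let $t\to\infty$.

The operator $K=\mathbb E_{X\sim\nu}\mathsf{SWAP}_X$ is positive semidefinite, because its eigenvalues are among the numbers $c_E(y)$. Let $\bar K$ be the average, over pairings, of $K$ applied to every pair. Then $\bar K\ge0$ and $\mathbb E\,\Gamma=\bar K^L$. Jensen's inequality and Fact 4.4 give
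$$\mathbb E\,\langle\Phi|\Gamma|\Phi\rangle\ \ge\ \langle\Phi|\bar K|\Phi\rangle^L\ \ge\ 2^{-h'Lt/2}.\tag{6}$$
We bound the left side from above, after setting aside two events.

*Short cycles.* The $L$ pairings form an $L$-regular multigraph on the rows. Call a row *clean* if no cycle of length at most $2L$ lies within distance $L$ of it, counting parallel edges as a cycle. Two tokens that start in a clean row and finish in the same row are companions. Otherwise the symmetric difference of their trajectories would contain such a cycle.

The first event is that more than $t/100$ rows are not clean. Since the degree is bounded, the multigraph then contains $s=\lceil c't\rceil$ vertex-disjoint cycles of length at most $2L$, for some $c'=c'(L)>0$. We may decrease $c'$ so that $2Ls\le t/4$.

Any $u\le t/4$ specified edges, each in a specified round, are all present with probability at most $(2/t)^u$. The expected number of such families of $s$ cycles is therefore at most
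$$\frac1{s!}\Big(\sum_{l\le2L}(2L)^l\Big)^s=t^{-\Omega(t)}.$$

*Many idle steps.* The second event is that at least $Lt/400$ steps are idle. By Fact 4.1(a), its probability is at most $2^{Lt/2-\kappa Lt/800}$.

Suppose that neither event occurs. By Fact 4.1(b), at most $tm/50$ tokens are not free at the end. A clean row $k$ whose tuple $j(k)$ is not scattered accounts for more than $m/20$ of these. So there are at most $2t/5$ such rows, and at least $t/2$ of the tuples $j(k)$ are scattered.

For any set $I$ of rows, $\Phi$ is product across $I$ and its complement. Its overlap with $\Gamma\Phi$ is at most the largest Schmidt amplitude of $\Gamma\Phi$ across that bipartition. That is,
$$|\langle\Phi|\Gamma|\Phi\rangle|\le\prod_{k=1}^t\|\phi'_{T_k}\|^{1/2},\qquad T_k=\{i:\ j(k)_i\in I\}.$$

Choose $I$ uniformly at random. If $j(k)$ is scattered, then $T_k$ takes each value with probability at most $2^{m/20}\,2^{-m}$. Fact 4.3 gives
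$$\mathbb E_I\|\phi'_{T_k}\|^2\le2^{1+m/20-m/5}\le2^{-m/10},$$
and hence $\mathbb E_I\log\|\phi'_{T_k}\|\le-m/20$. Averaging the logarithm of the product bound over $I$ yields $|\langle\Phi|\Gamma|\Phi\rangle|\le2^{-mt/80}$.

Combining these bounds with (6),
$$2^{-h'Lt/2}\ \le\ t^{-\Omega(t)}+2^{Lt/2-\kappa Lt/800}+2^{-mt/80}.$$
Letting $t\to\infty$, one of the following must hold:

- $\kappa\le400(h'+1)$;
- $h'\ge m/(40L)\ge\kappa/(64000\log^2m)$.

In both cases $\kappa\le A(h+1)\log^2m$. This completes the proof of Lemma 2. ∎

## 5 Smoothing: proof of Theorem 2

Call a pure state *strongly connected* if $\|\phi_S\|\le1/30$ for every cut $S$. Merging parties preserves this property. If $\psi$ is $\epsilon$-connected, then $\psi^{\otimes\lceil7/\epsilon\rceil}$ is strongly connected, since all its cuts have purity at most $e^{-7}<30^{-2}$.

Let $n\ge4$ be an upper bound on the number of parties. Put
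$$R=\lceil A\log n\rceil,\qquad J=\lceil300\ln n\rceil,\qquad\beta=\frac1{4J}.$$
A *block* is a sum of $R$ swap samples, and $Y_r$ denotes a sum of $r$ blocks.

For a random variable $Z$ on $G_m$, its *deficiency* is $\Delta(Z)=m-1-H(Z)$. Deficiency is convex in the law of $Z$. It does not increase when an independent variable is added.

**Lemma 3 (Halving the deficiency).** *There are integers $N,b=O(\log^4n)$ with the following property. Let $0\le j\le J$, and let $\phi$ be strongly connected on $m\le\min\{n,(300/299)^j\}$ parties. Then every $Z$ on $G_m$ satisfies*
$$\Delta(Z+Y_{jN})\le\frac j{2J}\,\Delta(Z)+jb.$$

**Proof.** We use induction on $j$. The claim is trivial when $m=1$, which covers $j=0$. Assume $m\ge2$, and put $d=\Delta(Z)$.

The entropy of $Z$ can increase by at most $d$ in total. So for some $r<N$, adding one more block $Y$ to $Z'=Z+Y_r$ increases the entropy by at most $d/N$. Let $Y'$ be a fresh sum of $(j-1)N$ blocks. It suffices to bound $\Delta(Z'+Y')$.

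*Step 1: flattening.* Expanding probabilities in binary, write
$$\Pr[Z'=y]=\sum_{w\ge0}2^{-w}\,\mathbf 1_{E_w}(y).$$
This gives a label $W$ such that $Z'$ is uniform on $E_w$ given $W=w$. Since $\Pr[W=w]\le2^{m-w}$, we have $\mathbb EW\le m+2$ and $H(W)=O(\log n)$.

Write $h(E)=H(U_E+Y)-\log|E|$. Then
$$\mathbb E\,h(E_W)=H(Z'+Y\mid W)-H(Z'\mid W)\le d/N+O(\log n).\tag{7}$$

*Step 2: cutting each set into pieces.* Fix $w$ and put $E=E_w$. Let $E'\subseteq E$ have relative size $\gamma\ge\beta$. Concavity of entropy gives
$$H(U_E+Y)\ge\gamma\,H(U_{E'}+Y)+(1-\gamma)\log|E\setminus E'|,$$
while
$$\log|E|\le\gamma\log|E'|+(1-\gamma)\log|E\setminus E'|+1.$$
Hence $h(E')\le(h(E)+1)/\beta$.

By Lemma 2, some matching $F$ with $\lceil m/300\rceil$ pairs has $\rho_{E'}(F)\ge2^{-\kappa_w}$, where
$$\kappa_w=A\log^2n\cdot\Big(\frac{h(E_w)+1}{\beta}+1\Big).$$
Let $E''$ consist of the points of $E'$ that lie in cosets of $V_F$ in which $E'$ has density at least $2^{-\kappa_w-1}$. By the definition of $\rho$, we have $|E''|\ge2^{-\kappa_w-1}|E'|$.

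Start with $E'=E$ and repeatedly remove such a piece $E''$, until fewer than $\beta|E|$ points remain. This produces at most $2^{\kappa_w+1}/\beta$ pieces and one remainder. Let $W'$ record which of them contains $Z'$. Then
$$H(W,W')\le\mathbb E\,\kappa_W+O(\log n).\tag{8}$$

*Step 3: merging the pairs.* Consider a piece with matching $F$, and let $Z''$ be uniform on it. Let $\pi:G_m\to G_{m-|F|}$ add the two bits of each pair. Its kernel is $V_F$, and $\pi Y'$ is a sum of $(j-1)N$ blocks for the merged state.

By the construction of the piece,
$$H\big(Z''+Y'\,\big|\,\pi(Z''+Y')\big)\ \ge\ H(Z''\mid\pi Z'')\ \ge\ |F|-\kappa_w-1.$$
The merged state has at most $299m/300$ parties, so the induction hypothesis applies to it. Using also $\Delta(\pi Z'')\le\Delta(Z'')$, we get
$$\Delta(Z''+Y')\le\Delta(\pi Z''+\pi Y')+\kappa_w+1\le\frac{j-1}{2J}\,\Delta(Z'')+(j-1)b+\kappa_w+1.$$

A remainder of relative size $\gamma<\beta$ has deficiency $\Delta(U_E)+\log(1/\gamma)$. Its contribution to the average over $E$ is at most $\beta\,\Delta(U_E)+1$.

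*Step 4: averaging.* Conditioning on a label raises the average deficiency by at most the entropy of the label. Convexity and (8) therefore give
$$\Delta(Z'+Y')\le\Big(\frac{j-1}{2J}+\beta\Big)d+(j-1)b+2\,\mathbb E\,\kappa_W+O(\log n).$$
By (7), $\mathbb E\,\kappa_W=O(\log^3n)\,(d/N+\log n)$. The implied constants do not depend on $j$, $N$ or $b$. We can thus choose $N,b=O(\log^4n)$ so that the last two terms total at most $\beta d+b$. Since $2\beta=1/(2J)$, the induction closes. ∎

**Proof of Theorem 2.** Let $\phi=\psi^{\otimes\lceil7/\epsilon\rceil}$. We have $(300/299)^J\ge n$, so Lemma 3 applies with $j=J$. It says that adding $JN$ blocks takes deficiency $d$ to at most $d/2+Jb$.

Start from $Z=0$ and apply this $\lceil\log n\rceil$ times. Using $O(\log^7n)$ samples of $P_\phi$, we reach a distribution $Q$ of deficiency at most $B=O(\log^5n)$.

Let $U$ be the uniform distribution on even-weight strings. Since $D(Q\|U)\le B$, the positive part of $\log(Q/U)$ has $Q$-expectation at most $B+1$. Hence $Q=Q_1+Q_2$, where $Q_2$ has mass at most $1/32$ and $Q_1\le2^{32(B+1)}U$.

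By Parseval's identity, the squared Fourier coefficients of $Q_1$ sum to at most $2^{32(B+1)}$. By (1), each further sample multiplies every nontrivial coefficient by at most $1/30$. After $O(B)$ further samples, Cauchy–Schwarz puts the part coming from $Q_1$ within $\ell_1$ distance $1/16$ of a multiple of $U$. The resulting distribution $Q'$ satisfies $\|Q'-U\|_1\le1/8$.

Finally, $Q'^{*k}-U=(Q'-U)^{*k}$ has $\ell_1$ norm at most $8^{-k}$. Take $k=\lceil\log(1/\delta)\rceil$. Adding still more samples cannot increase the distance to $U$. ∎

**Proof of Corollary 2.** Twirling each party maps two copies of $\psi^{\otimes r}$ to
$$\sum_yP_\psi^{*r}(y)\,\frac{\Pi_y}{\operatorname{Tr}\Pi_y}.$$
The Haar second moment has the same form. Its weights on $G_n$ are proportional to $\prod_i\big(1+(-1)^{y_i}/d_i\big)$, where $d_i\ge2^r$ is the dimension held by party $i$. These weights are within $O(n2^{-r})=O(\delta)$ of uniform, so Theorem 2 applies. ∎

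## 6 The reduction to LPN

### 6.1 Proof of Theorem 1

Let $\psi$ satisfy the promise of Definition 1, and choose the side $C$ so that $n\notin C$. Let $G_C\subset G_n$ be the subgroup of strings with $C\cdot y=0$, and let $U_C$ be the uniform distribution on it.

**Fact 6.1.** *There is an integer $r_0=O(\epsilon^{-1}\log^7n)$ with the following property. If $\eta\le\min\{\epsilon/16,\,1/(128r_0)\}$, then for every $k\ge1$ the distribution $P_\psi^{*r_0k}$ is within total variation distance $2^{-k}$ of $P_\psi^{*r_0k}*U_C$.*

**Proof.** Let $\zeta=\alpha\otimes\alpha'$ be the leading Schmidt term of $\psi$ across $C$. Its weight is $\lambda\ge p_\psi(C)\ge1-\eta$. With a suitable choice of phase, $\|\psi^{\otimes2}-\zeta^{\otimes2}\|\le\sqrt{2\eta}$.

Every pure state $\chi$ satisfies $\|(I-\mathsf{SWAP}_S)\chi^{\otimes2}\|=\sqrt{2e_\chi(S)}$. So for any nonempty proper subset $S$ of either side,
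$$\sqrt{e_\zeta(S)}\ge\sqrt\epsilon-2\sqrt\eta\ge\sqrt\epsilon/2.$$
Thus $\alpha$ and $\alpha'$ are $\epsilon/4$-connected.

Apply Theorem 2 to each of them with error $1/16$; a side with a single party needs no smoothing. This gives $r_0$ such that $P_\zeta^{*r_0}$ is within $1/8$ of $U_C$. The states $\psi^{\otimes2r_0}$ and $\zeta^{\otimes2r_0}$ are within trace distance $\sqrt{2r_0\eta}\le1/8$. Hence
$$P_\psi^{*r_0}=U_C+\xi,\qquad\|\xi\|_1\le1/2.$$

In the expansion of $(U_C+\xi)^{*k}$, every term other than $\xi^{*k}$ is invariant under shifts by $G_C$. Convolving with $U_C$ therefore changes the distribution by at most $2\|\xi\|_1^k\le2^{1-k}$ in $\ell_1$ norm. ∎

The last step matters. It makes the error exponentially small, although $\psi$ is only moderately close to a product state.

> **Algorithm 1 (Weak hidden cut from an LPN solver).**
>
> Put $k=\lceil\log(8M/q)\rceil$ and $r=r_0k$. For every party $i<n$, and every multiple $u\in[0,1/2]$ of $q/(8M)$, repeat the following $\lceil4/q\rceil$ times.
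>
> 1. Draw a uniform $s'\in\mathbb F_2^{n-2}$.
> 2. Generate $M$ samples as follows. Let $y$ be a sum of $r$ fresh swap samples, and let $a$ be $y$ without coordinates $i$ and $n$. Output $(a,\ y_i+a\cdot s'+e')$, with a fresh $e'\sim\operatorname{Bernoulli}(u)$.
> 3. Run the LPN solver and subtract $s'$ from its answer. Record the cut consisting of $i$ and the support of the result.
>
> Estimate $e_\psi(S)$ for every recorded cut $S$ from fresh swap samples, and output a cut with the smallest estimate.

**Proof of Theorem 1.** If the constant $c$ is large enough, the gap assumption implies both the hypothesis of Fact 6.1 and $r\eta/2\le\tau$.

Consider an iteration with $i\in C$, and let $s$ be the indicator vector of $C\setminus\{i\}$. The map $y\mapsto(a,\,C\cdot y)$ is a bijection from $G_n$ to $\mathbb F_2^{n-2}\times\mathbb F_2$, and
$$y_i=a\cdot s+C\cdot y.$$
Under $P_\psi^{*r}*U_C$, the vector $a$ is uniform and independent of the bit $C\cdot y$. By (1), that bit equals 1 with probability
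$$\tau_0=\frac{1-p_\psi(C)^r}{2}\le\frac{r\eta}{2}\le\tau.$$

Adding $e'$ changes the noise rate to $\tau_0+u(1-2\tau_0)$. For one of the values of $u$, this is within $q/(8M)$ of $\tau$. For that value, Fact 6.1 shows that the $M$ samples are within total variation distance $q/4$ of an LPN instance with the uniform secret $s+s'$.

Each repetition therefore records $C$ with probability at least $3q/4$. Some repetition records it with probability at least $1-e^{-3}$.

Finally, a swap sample has $S\cdot y=1$ with probability $e_\psi(S)/2$. This is at most $\epsilon/32$ for $S=C$, and at least $\epsilon/2$ for every other cut. If there are $K$ recorded cuts, then $O(\epsilon^{-1}\log(2K))$ samples identify $C$ among them with probability at least $0.99$. ∎

Corollary 1 follows at once. A polynomial-time solver with inverse-polynomial success probability has $\log(8M/q)=O(\log n)$, so the gap $\epsilon\log^9n/\tau$ suffices for all large $n$.

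### 6.2 A problem with classical input

The *approximate rectangle problem* takes as input two Boolean circuits,
$$\mathrm{Enc}:\{0,1\}^d\to\Sigma^n,\qquad\mathrm{Dec}:\Sigma^n\to\{0,1\}^d,$$
promised to satisfy $\mathrm{Dec}\circ\mathrm{Enc}=\mathrm{id}$. Here $\Sigma$ is the set of bit strings of some fixed length. Let $\mathcal X$ be the image of $\mathrm{Enc}$.

Draw two independent uniform elements of $\mathcal X$ and exchange their coordinates in $S$. Let $e(S)$ be the probability that at least one of the two results lies outside $\mathcal X$. The promise on $e$, and the task, are those of Definition 1.

The two circuits prepare the uniform superposition $\psi$ over $\mathcal X$: compute $\mathrm{Enc}$ in superposition, and erase its input using $\mathrm{Dec}$. Counting pairs shows that
$$\langle\psi^{\otimes2}|\mathsf{SWAP}_S|\psi^{\otimes2}\rangle=1-e(S).$$
So Theorem 1 and Corollary 1 apply to this problem, with running time also polynomial in the circuit sizes. The reduction is quantum, although both problems have classical inputs.

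### 6.3 A converse for swap samples

**Proposition 1.** *Let $0<\tau\le1/4$. Consider the weak hidden cut problem with $\eta=2\tau$ and $\epsilon=1-2^{-n}$, on parties of $n+1$ qubits. Suppose that an algorithm solves it with probability at least $2/3$ and accesses the state only through $M$ swap samples. Then LPN in dimension $n-2$ at noise rate $\tau$ can be solved with probability at least $2/3-M2^{1-n}$, with $M$ samples and $O(nM)$ extra time.*

**Proof.** Index the secret $s$ by $\{2,\dots,n-1\}$, and put $C=\{1\}\cup\operatorname{supp}(s)$. Place a GHZ state of local dimension $2^n$ on each side of $C$. Let parties $1$ and $n$ also share a two-qubit state whose marginals have purity $1-2\tau$.

The cut $C$ has entanglement $2\tau$. Every other cut splits a GHZ state, and so has purity at most $2^{-n}$.

By (1), each GHZ state contributes a uniform even-weight string with probability $1-2^{-n}$, and zero otherwise. The two-qubit state flips bits $1$ and $n$ together with probability $\tau$. Hence $\big((y_2,\dots,y_{n-1}),\,y_1\big)$ is within $2^{1-n}$ of an LPN sample, and $y_n$ is determined by parity. We can therefore feed the algorithm LPN samples and read $s$ from the cut that it returns. ∎

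For algorithms of this kind, gap $1/\tau$ and noise rate $\tau$ thus correspond in both directions, up to polylogarithmic factors.

## 7 Discussion, applications, and open questions

### 7.1 Hardness of weak hidden cuts

Theorem 1 shows that an algorithm for random LPN instances would find weak cuts in all states with a large enough gap. Proposition 1 gives the converse only for algorithms restricted to swap samples. It remains open whether measurements on many copies can do better, and whether the worst-case problem is hard under an established assumption.

The gap promise is a real restriction. It excludes states with several cuts of comparable entanglement. It also excludes the rank-two qubit example of [BGW24], whose hidden cut is as entangled as a single qubit.

### 7.2 Higher moments and pseudorandomness

Corollary 2 concerns two copies. We conjecture that $\operatorname{polylog}(nt/\delta)/\epsilon$ copies of an $\epsilon$-connected state suffice for a $t$-design. Such a statement would be a natural step toward basing pseudorandom states with a weakly entangled hidden cut on worst-case hardness. Our induction does not give it, since with more copies the parties that pair up may differ from one copy to the next.

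### 7.3 The mixing time

For constant error, the number of swap samples needed in the worst case lies between $\Omega(\epsilon^{-1}\log n)$ and $O(\epsilon^{-1}\log^7n)$. We have not tried to optimize the exponent. Is the path of weakly entangled pairs the slowest state, up to a constant factor?
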